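# THE GLOBAL COMPLEXITY OF METRICALLY REGULAR NONSMOOTH EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric regularity is the property that makes generalized Newton methods well defined. We determine how many evaluations are needed to solve a square system $H(x)=0$ under this hypothesis. Let $H\colon\mathbb R^n\to\mathbb R^n$ be semismooth, Lipschitz continuous with constant $L$, and globally metrically regular with modulus $\mu$, and put $\kappa=L\mu$. We prove that the worst-case number of evaluations needed to halve the residual is $\kappa^{\Theta(n)}$, uniformly for $\kappa\ge\kappa_0>2$. The upper bound is attained by exhaustive search. The lower bound holds for all deterministic and randomized methods, even if each evaluation returns the entire germ of $H$, and hence its graphical derivative, coderivative, and generalized Jacobian. The hard equations satisfy the usual conditions for local superlinear convergence at each of their solutions. An exponential lower bound holds also for gradient systems with $\kappa\le 9$.

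**Key words.** nonsmooth equations, metric regularity, generalized Newton methods, global convergence, oracle complexity, randomized algorithms

**AMS subject classification.** 49J53, 65H10, 65Y20, 90C60

## 1. Introduction

Consider a system of nonlinear equations
$$H(x)=0,\tag{1.1}$$
where $H\colon\mathbb R^n\to\mathbb R^n$ is Lipschitz continuous with constant $L$ but need not be differentiable. The local theory of Newton's method for such systems is well developed, beginning with the $B$-differentiable and semismooth methods of Pang [19] and of Qi and Sun [20]. Hoheisel, Kanzow, Mordukhovich, and Phan [10] proposed the iteration
$$x^{k+1}=x^k+d^k,\qquad -H(x^k)\in DH(x^k)(d^k),$$
where $DH$ is the graphical derivative. They showed that its subproblem is solvable under *metric regularity*, that is, under the estimate
$$\operatorname{dist}\big(x;H^{-1}(y)\big)\le\mu\,\|y-H(x)\|.\tag{1.2}$$
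Metric regularity and its variants also underlie the later coderivative-based methods [8, 13].

Global results require more. The Kantorovich-type theorem [10, Theorem 3.4] assumes that the graphical derivative approximates the increments of $H$ on a whole ball, with relative error smaller than $1/\mu$; see [21] for a recent semilocal theory. The complexity bounds of [24] use a differentiable merit function. For smooth regular systems, Nesterov [18] obtained dimension-free bounds in terms of the Lipschitz constant of the Jacobian, and lower bounds in that setting appear in [23, 25].

Suppose instead that (1.2) simply holds for all $x$ and $y$. Then the Newton subproblem is solvable everywhere, the residual $\|H\|$ has no spurious local minimizers, and every point $x$ has a solution within distance $\mu\|H(x)\|$. It is natural to ask whether damping, smoothing, randomization, or some other device can turn these facts into an efficient global method.

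The main result of this paper is that none can. Let $\mathcal C(n,\kappa)$ be the number of evaluations that the best randomized method needs to halve the residual of a semismooth equation with *condition number* $L\mu\le\kappa$. For every $\kappa_0>2$ there is $c>0$ such that
$$\kappa^{cn}\le\mathcal C(n,\kappa)\le(1+4\kappa)^n\qquad\text{whenever }\kappa\ge\kappa_0,\ n\ge 1/c.\tag{1.3}$$
Thus *exhaustive search is optimal up to a constant factor in the exponent*. In particular, the cost is exponential already for $\kappa=2.01$.

The closest lower bounds in the literature are of two kinds. Those for Brouwer fixed points [3, 9, 22] concern square systems on which no regularity is imposed. Those of Kornowski and Shamir [15] use a scalar function whose subgradients stay away from zero, which amounts to one regular equation in many unknowns; see also the recent deterministic bounds [5, 14]. Neither construction supplies a regular square system.

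Our construction starts from the fold $(z,t)\mapsto(z,-|t|-1)$, which has no zero. On any hyperplane in the $z$-variables, the fold agrees with a metrically regular mapping, namely the two-to-one winding in $t$ and the coordinate normal to that hyperplane. We replace this coordinate by a random function $a(z)$. It behaves like a coordinate near every point, yet it is negligibly small at every bounded-range query that a method is likely to make. The function $a$ is assembled from exponentially many scales, and one evaluation uncovers only a bounded number of them.

Several ingredients are borrowed. The winding is the standard example in the theories of bounded length distortion and of Lipschitz quotients [1, 16]. Turning a direction slowly through many scales is familiar from logarithmic spirals and flat snowflakes [4, 11]. Uncovering hidden random parameters a few at a time is a classical device in lower bounds [17].

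Section 2 collects the tools and specifies the model of computation. In Section 3 we construct the hard equations from an abstract building block and prove their regularity and hardness. Section 4 supplies two such blocks and proves (1.3). Section 5 treats gradient systems, and Section 6 discusses the scope of the results.

All norms are Euclidean. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 2. Tools and the Model of Computation

For a continuous mapping $F$, let $\operatorname{lip}F(\bar x)$ be the infimum of its Lipschitz constants on neighborhoods of $\bar x$. Let $\operatorname{reg}F(\bar x)$ be the infimum of those $\mu$ for which $F$ satisfies (1.2) with $x$ near $\bar x$ and $y$ near $F(\bar x)$. Composition with a bi-Lipschitz local homeomorphism multiplies these moduli by at most its bi-Lipschitz constant. We use the Lyusternik–Graves theorem in the form [6, Theorem 3F.1]
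$$\operatorname{reg}(F+g)(\bar x)\le\frac{\operatorname{reg}F(\bar x)}{1-\operatorname{reg}F(\bar x)\operatorname{lip}g(\bar x)},\tag{2.1}$$
which is valid when the denominator is positive. We also use the fact that locally Lipschitz, locally subanalytic mappings are semismooth [2].

**Proposition 2.1 (from local to global regularity).** *If $F\colon\mathbb R^n\to\mathbb R^n$ is continuous and $\operatorname{reg}F<\mu$ everywhere, then $F$ satisfies (1.2) for all $x$ and $y$.*

**Proof.** Let $\hat x$ minimize the coercive function $\|F(\cdot)-y\|+\|\cdot-x\|/\mu$. If $F(\hat x)\ne y$, local regularity lets us move the value of $F$ a small distance $s$ toward $y$ while moving $\hat x$ by less than $\mu s$. This contradicts minimality. Hence $F(\hat x)=y$, and comparison with $x$ gives $\|\hat x-x\|\le\mu\|F(x)-y\|$. $\triangle$

The planar *winding* is the mapping
$$W(t,s)=\big(w(t,s),\,s+\beta(t,s)\big):=\frac{(s^2-t^2,\,-2ts)}{\sqrt{t^2+s^2}},\qquad W(0,0):=0.\tag{2.2}$$
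In polar coordinates it sends $(\varrho,\vartheta)$ to $(\varrho,2\vartheta+\pi)$. It is therefore $2$-Lipschitz, and away from the origin it is a local diffeomorphism with singular values $1$ and $2$. Moreover,
$$\operatorname{reg}W\le1,\qquad \|W(t,s)\|\ge|s|,\qquad w(t,s)\le C|s|,\qquad|\beta(t,s)|\le C|s|.\tag{2.3}$$
For the first estimate, take the preimage with the required radius and half the required change of angle.

Multiplying $H$ by a constant, we may normalize $\mu=1$. Let $\mathcal H(n,\kappa)$ be the class of semismooth $\kappa$-Lipschitz mappings of $\mathbb R^n$ that satisfy (1.2) with $\mu=1$ for all $x$ and $y$.

**Definition 2.2 (local methods and their complexity).** A *local method* starts at $x^0=0$ and chooses each query $x^{\nu+1}\in\mathbb R^n$ as a measurable function of a random seed and of the germs of $H$ at $x^0,\ldots,x^\nu$. The number $\mathcal C(n,\kappa)$ is the least $q$ for which some local method achieves
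$$\min_{\nu\le q}\|H(x^\nu)\|\le\tfrac12\|H(x^0)\|$$
with probability at least $1/2$ for every $H\in\mathcal H(n,\kappa)$.

The germ determines the value and every generalized derivative at the point. Computation between queries is free, so Newton subproblems may be solved exactly. Trial points of line searches and samples used for smoothing count as queries.

**Proposition 2.3 (exhaustive search).** *A deterministic method using only values of $H$ halves the residual of every $H\in\mathcal H(n,\kappa)$, from any starting point, with at most $(1+4\kappa)^n$ further queries.*

**Proof.** The ball of radius $\|H(x)\|$ about $x$ contains a solution. By the volume bound, this ball has a net of mesh $\|H(x)\|/(2\kappa)$ with at most $(1+4\kappa)^n$ points. The net point nearest to the solution has residual at most $\|H(x)\|/2$. $\triangle$

## 3. The Hard Equations

Subsection 3.1 describes the equations, Subsection 3.2 proves their metric regularity, and Subsection 3.3 proves the lower bound. Throughout,
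$$0<\varepsilon\le\varepsilon_0,\qquad M\ge e^{1/\varepsilon}.$$
The absolute constant $\varepsilon_0$ is chosen small enough for finitely many inequalities such as $C\varepsilon<1$ and $CM^{-1/2}\le\varepsilon^2$ to hold.

### 3.1. Major Assumptions and Description of the Construction

A *pattern* on $\mathbb R^m$ consists of Lipschitz, locally subanalytic mappings $P,V\colon\mathbb R^m\to\mathbb R^m$ and $\alpha,\rho\colon\mathbb R^m\to\mathbb R$, together with a random vector $u\in\mathbb R^m$ called a *key*. We impose the following assumptions, with constants $\Lambda\in[1,M^5]$ and $p>0$.

**(A1)** The mapping $P$ is bijective, and $P$ and $P^{-1}$ are $\Lambda$-Lipschitz. The function $\rho$ is nonnegative and $1$-Lipschitz, and $V$ is $(\varepsilon/M)$-Lipschitz.

**(A2)** On the set $\{\rho<M^{3/2}\}$ we have $|\alpha|\le5\rho$, $\big|\|V\|-1\big|\le\varepsilon$, and $\|\nabla\alpha-V\|\le\varepsilon$ almost everywhere.

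**(A3)** Every value of the key satisfies $\|u\|\le M^{10}$ and $\rho(P(u))\le M^{-2}/2$. For independent keys $u,u'$, every $x\in\mathbb R^m$, and every $\lambda\in[0,1]$,
$$\mathbb P\Big\{\rho\big(P(x+(1-\lambda)u+\lambda u')\big)\ge M^{-2}\Big\}\le p.$$

Thus $\alpha$ is almost a linear coordinate on a large region, while it is very small at a randomly shifted point.

We fix two auxiliary functions. Let $\chi\colon\mathbb R\to[0,1]$ be nonincreasing, piecewise polynomial, and $C^2$, with $\chi=1$ on $(-\infty,0]$ and $\chi(s)+\chi(1-s)=1$. Let $\psi$ be the $C^1$ function that vanishes on $[0,M^{-2}]$, equals $(s-M^{-2})^2/s$ on $[M^{-2},2M]$, has derivative decreasing linearly to zero on $[2M,3M]$, and is constant afterwards. Direct computation gives
$$0\le\psi'\le\min\{1,2M\sqrt\psi\},\qquad\psi\le3M,\qquad\psi(s)\le M\ \Longrightarrow\ s\le\psi(s)+2M^{-2}.\tag{3.1}$$

Write $x=(z,t)\in(\mathbb R^m)^{40}\times\mathbb R$, and let $z^{[i]}$ be the block of $z$ whose index is $i$ modulo $40$. Fix an integer $N\ge1$. A *level* is any integer $i\le N$, possibly negative, and its length scale is $h_i:=M^{-i}$.

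**Construction 3.1 (the hard mapping).**

**Step 1: Keys.** Draw independent keys $u_{i,k}$ for $i\le N$ and $k\in\mathbb Z$. Given $z$, write
$$\max\{\log_M\|z\|,\,25-i\}=k+s,\qquad k\in\mathbb Z,\quad 0\le s<1,$$
and put
$$u_i(z):=\chi(s)u_{i,k}+(1-\chi(s))u_{i,k+1},\qquad\zeta_i(z):=P\big(z^{[i]}/h_i+u_i(z)\big),$$
$$\rho_i:=\rho(\zeta_i),\qquad a_i:=h_i\alpha(\zeta_i),\qquad r_i:=h_i\psi(\rho_i).$$

**Step 2: Local scale.** Let $r=r(z)>0$ solve
$$r^2=h_N^2+\sum_{i\le N}\chi\Big(\frac r{Mh_i}-1\Big)\,r_i(z)^2.\tag{3.2}$$

**Step 3: Hidden coordinate.** Put
$$\theta_i:=\sin\Big(\frac\pi2\,\chi\big(|\log_M(r/h_i)|\big)\Big),\qquad a:=\sum_{i\le N}\theta_ia_i.$$

**Step 4: Winding.** Put $H(z,t):=\big(z',\,w(t,a(z))-1\big)$, where
$$z'^{[i]}:=h_iP^{-1}\Big(\zeta_i+\frac{\beta(t,a)\,\theta_i}{h_i}V(\zeta_i)\Big)-h_iu_i(z)\quad\text{if }\theta_i(z)\neq0,\tag{3.3}$$
and the remaining blocks of $z'$ equal those of $z$.

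Let us check that these definitions make sense. Each $u_i$ is $C^2$ and is constant on $\{\|z\|\le M^{25}h_i\}$. By (A3), $h_iu_i$ is $CM^{-15}$-Lipschitz.

Call level $i$ *quiet* at $z$ if $\rho_i(z)<M^{-2}$. In that case $r_i$ vanishes near $z$. Assumptions (A1) and (A3) show that
$$\|z\|\le M^{-25}h_i\ \Longrightarrow\ \text{level }i\text{ is quiet at }z.\tag{3.4}$$
Hence the sum in (3.2) has finitely many nonzero terms on every bounded set. It is nonincreasing in $r$, so (3.2) has a unique solution, and $r\ge h_N$. Consequently at most two weights $\theta_i$ are nonzero, they are consecutive, and $\sum\theta_i^2=1$.

Call level $i$ *active* at $z$ if $h_i/M\le r(z)\le Mh_i$. At most three levels are active, and the others have weight zero. For an active level, (3.2) gives $r_i\le r$. Therefore (3.1) and (A2) yield
$$\rho_i\le2r/h_i\le2M\quad\text{and}\quad|a_i|\le10r\quad\text{for active }i,\qquad|a|+|\beta(t,a)|\le Cr.\tag{3.5}$$

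### 3.2. Metric Regularity

Fix $\bar z$. Let $j$ be the largest level with $2Mh_j\ge r(\bar z)$, and let $I:=\{j-39,\ldots,j\}$. This set contains all levels active at $\bar z$ and exactly one level for each block. At $\bar z$, the cutoff factor in (3.2) equals $0$ for $i>j$ and $1$ for $i<j$. In particular,
$$r_i(\bar z)/h_i\le r(\bar z)/h_i\le2M^{1+i-j}\qquad\text{for }i<j.\tag{3.6}$$

Define, block by block for $i\in I$,
$$\widehat P(z)^{[i]}:=h_iP(z^{[i]}/h_i),\qquad b(z)^{[i]}:=h_iu_i(z),\qquad v^{[i]}:=\theta_iV(\zeta_i).$$
The mapping $b$ is $M^{-14}$-Lipschitz. Thus
$$\xi=\Phi(z):=\widehat P\big(z+b(z)\big)$$
is a change of variables with bi-Lipschitz constant at most $(1+\varepsilon)\Lambda$, and $\zeta_i=\xi^{[i]}/h_i$ for $i\in I$. The next lemma shows that $a$ is almost a linear coordinate in these variables.

**Lemma 3.2 (estimates for the hidden coordinate).** *The function $r$ is locally Lipschitz. Regard $r,\theta_i,a,v$ as functions of $\xi$. Then at $\bar\xi:=\Phi(\bar z)$ we have*
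$$\operatorname{lip}r\le C,\qquad\operatorname{lip}\theta_i\le C\varepsilon/r,\tag{3.7}$$
*and there is a unit vector $e$ such that*
$$\|v-e\|\le C\varepsilon,\qquad\operatorname{lip}\big(a-\langle e,\cdot\rangle\big)\le C\varepsilon,\qquad\operatorname{lip}v\le C\varepsilon/r.\tag{3.8}$$

**Proof.** Denote the cutoff factors in (3.2) by $\chi_i$. If $r(\tilde z)\ge r(z)$, the monotonicity of $\chi$ gives
$$0\le r(\tilde z)^2-r(z)^2\le\sum_i\chi_i(z)\big(r_i(\tilde z)^2-r_i(z)^2\big).$$
Hence $r$ is locally Lipschitz. Since $\chi_ir_i\le r$, the same inequality shows that $\operatorname{lip}r\le\sum_{i\le j}\operatorname{lip}r_i$ at $\bar\xi$.

For $i\in I$ we have $\operatorname{lip}r_i\le1$. For $i\le j-40$, the function $h_i\rho_i$ is $2\Lambda$-Lipschitz in $z$, hence $4\Lambda^2$-Lipschitz in $\xi$. By (3.1) and (3.6),
$$\operatorname{lip}r_i\le8\Lambda^2M\big(2M^{1+i-j}\big)^{1/2}.$$
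These numbers sum to at most $CM^{-8}$, which proves the first estimate in (3.7). The second follows from $1/\ln M\le\varepsilon$.

Only levels active at $\bar z$ have nonzero weights near $\bar z$, and (A2) applies to them by (3.5). They occupy different blocks, so $\big|\|v(\bar\xi)\|-1\big|\le\varepsilon$. Put $e:=v(\bar\xi)/\|v(\bar\xi)\|$ and write
$$a=\sum_i\theta_i(\bar\xi)\,a_i+\sum_i\big(\theta_i-\theta_i(\bar\xi)\big)a_i.$$
By (A2), the first sum differs from $\langle v(\bar\xi),\cdot\rangle$ by a function with Lipschitz modulus at most $C\varepsilon$ at $\bar\xi$. The modulus of the second sum is at most $\sum|a_i|\operatorname{lip}\theta_i\le C\varepsilon$.

Finally, for active $i$ the mapping $V(\xi^{[i]}/h_i)$ has Lipschitz constant at most $\varepsilon/(Mh_i)\le\varepsilon/r$. Together with (3.7), this gives the estimate for $v$. $\triangle$

**Theorem 3.3 (global metric regularity of the hard mapping).** *For every $N$ and every choice of keys, $H$ is semismooth, Lipschitz with constant $(2+C\varepsilon)\Lambda^2$, and globally metrically regular with modulus $(1+C\varepsilon)\Lambda^2$. It is one-to-one around each of its zeros.*

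**Proof.** Fix $(\bar z,\bar t)$. Formula (3.3) returns $z^{[i]}$ when $\theta_i=0$. Therefore, near this point,
$$H=(\widehat P^{-1}\times\mathrm{id})\circ G\circ(\Phi\times\mathrm{id})-(b,1),\qquad G(\xi,t):=\big(\xi+\beta(t,a)v,\ w(t,a)\big).\tag{3.9}$$
Put $a_*(\xi):=a(\bar\xi)+\langle e,\xi-\bar\xi\rangle$ and
$$G_*(\xi,t):=\big(\xi+\beta(t,a_*)e,\ w(t,a_*)\big).$$
Up to affine isometries, $G_*$ is the product of $W$ and the identity on $e^\perp$. Hence $\operatorname{lip}G_*\le2$ and $\operatorname{reg}G_*\le1$.

By (3.8), the mapping $\Theta(\xi):=\xi+(a-a_*)(\xi)\,e$ is a local homeomorphism at $\bar\xi$ with bi-Lipschitz constant $1+C\varepsilon$. It satisfies $a_*\circ\Theta=a$, so
$$G(\xi,t)=G_*\big(\Theta(\xi),t\big)+\big(\xi-\Theta(\xi)+\beta(t,a)(v-e),\ 0\big).$$
By (3.5) and (3.8), the Lipschitz modulus of the last term at $(\bar\xi,\bar t)$ is at most
$$C\varepsilon+C\|v-e\|+|\beta|\operatorname{lip}v\le C\varepsilon.$$
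Thus $\operatorname{lip}G\le2+C\varepsilon$, and (2.1) gives $\operatorname{reg}G\le1+C\varepsilon$. Since $\Lambda^2\operatorname{lip}b\le M^{-4}$, a second application of (2.1), now to (3.9), yields
$$\operatorname{lip}H(\bar z,\bar t)\le(2+C\varepsilon)\Lambda^2,\qquad\operatorname{reg}H(\bar z,\bar t)\le(1+C\varepsilon)\Lambda^2.$$
The point was arbitrary, so Proposition 2.1 gives the global assertions.

At a zero of $H$ we have $w=1$, hence $(t,a)\ne(0,0)$. There $G_*$ is a local diffeomorphism with least singular value at least $1$, and the two small Lipschitz perturbations above preserve local injectivity.

On each compact box, $H$ is defined by finitely many compositions of subanalytic mappings and by equation (3.2). It is therefore locally subanalytic, and hence semismooth. $\triangle$

We next show that a method cannot obtain a small residual far from the origin.

**Lemma 3.4 (location of approximate solutions).** *If $\|H(z,t)\|\le2$, then $\|z\|\le M^{40}$.*

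**Proof.** Use the notation above with $\bar z=z$. By (3.5) and (3.9), $\|z-z'\|\le C\Lambda r$. It thus suffices to prove $r\le M^{30}$.

Suppose $r>M^{30}$. Then $h_j>M^{28}$ and $\|z\|\le M^7h_j$. By (3.4), all levels $i\le j-40$ are quiet at $z$, and all levels in $I$ are quiet at $z'$. Moreover, $u_i(z)=u_i(z')$ for $i\in I$, so (3.9) gives
$$\zeta_i(z')=\zeta_i(z)+\beta v^{[i]}/h_i,\qquad i\in I.\tag{3.10}$$

Let $i$ be active at $z$. The two points in (3.10) lie in a ball of radius $CM$ about $\zeta_i(z)$. By (3.5), (A1), and (A2), the function $\alpha-\langle V(\zeta_i(z)),\cdot\rangle$ is $C\varepsilon$-Lipschitz on this ball. Hence
$$|a_i(z')-a_i(z)-\beta\theta_i(z)|\le C\varepsilon r.$$
Quietness at $z'$ gives $|a_i(z')|\le5h_iM^{-2}\le5r/M$. Multiplying by $\theta_i(z)$ and summing, we obtain $|a+\beta|\le C\varepsilon r$. Since $|w|\le3$, it follows from (2.3) that $|a|\le C\varepsilon r$, and then that $|\beta|\le C\varepsilon r$.

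Now (3.10) and $r_i(z')=0$ imply $r_i(z)\le C\varepsilon r$ for all $i\in I$. Equation (3.2) yields $r^2\le1+40(C\varepsilon r)^2$, a contradiction. $\triangle$

### 3.3. The Lower Bound

For $\ell\le N$, let $H_\ell$ be the mapping obtained from Construction 3.1 by deleting the terms $i\le\ell$ from (3.2).

**Lemma 3.5 (information carried by a germ).** *The following assertions hold.*

**(i)** *If $\|z\|>M^{k_0}$ with $k_0\in\mathbb Z$, then the germ of $H$ at $(z,t)$ depends only on the keys $u_{i,k}$ with $k\ge k_0$.*

**(ii)** *The mapping $H_\ell$ depends only on the keys $u_{i,k}$ with $i\ge\ell-1$, and $\|H_\ell\|\ge1-CM^{-\ell}$ everywhere.*

**(iii)** *If all levels $i\le\ell$ are quiet at $z$, then $H$ and $H_\ell$ have the same germ at $(z,t)$.*

**Proof.** Assertion (i) is immediate from Step 1.

For $H_\ell$ we have $r\le2h_\ell$. Otherwise every remaining cutoff factor in (3.2) would vanish, giving $r=h_N\le h_\ell$. Hence only levels $i\ge\ell-1$ can be active. Furthermore, $w\le C|a|\le Ch_\ell$ by (2.3) and (3.5). The estimate of $a$ in (3.5) uses $r_i\le r$, so it applies to $H_\ell$ with the following convention, which we adopt: in its definition, $\alpha(\zeta_i)$ is truncated to $[-5M^{-2},5M^{-2}]$ for $i\le\ell$. This proves (ii).

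For (iii), quietness is an open condition, and by (3.4) all but finitely many levels are quiet throughout a neighborhood of $z$. Near $z$ the deleted terms therefore vanish, and by (A2) the truncations have no effect. $\triangle$

**Theorem 3.6 (stagnation of local methods).** *Let $q\ge1$ and $N=52q+100$. For every local method applied to the random mapping $H$, with probability at least $1-1000\,q^2p$,*
$$\|H(x^\nu)\|>(1-2^{-q})\,\|H(x^0)\|\qquad\text{for all }\nu=0,\ldots,q.\tag{3.11}$$

**Proof.** Condition on the random seed of the method. Put
$$\ell_\nu:=N-51\nu,\qquad S_\nu:=\{(i,k)\mid i\le\ell_\nu,\ k\le\ell_\nu\},$$
so that $\ell_\nu\ge q+100$ for $\nu\le q$.

We run the method against a simulated oracle. Call the query $x^\nu=(z,t)$ *far* if $\|z\|>M^{\ell_\nu-50}$, and *near* otherwise. Answer a far query with the germ of $H$ and a near query with the germ of $H_{\ell_\nu}$. If the method is undefined on the resulting answers, let it query the origin.

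By Lemma 3.5(i,ii), the answer at a given point $x^\nu$ uses only keys with indices outside $S_{\nu+1}$. The sets $S_\nu$ decrease. By induction, the simulated query $x^\nu$ is a function of the keys outside $S_\nu$, and so it is independent of those in $S_\nu$.

Suppose $x^\nu$ is near. The levels $i\le25-\ell_\nu$ are quiet by (3.4). For $25-\ell_\nu<i\le\ell_\nu$ we have
$$\max\{\log_M\|z\|,\,25-i\}<\ell_\nu,$$
so both keys defining $u_i(z)$ have indices in $S_\nu$. By independence and (A3), each such level fails to be quiet with probability at most $p$. Summing over levels and queries, the probability of any failure is at most
$$2N(q+1)p\le1000\,q^2p.$$

In the absence of failures, Lemma 3.5(iii) shows that all simulated answers are correct. The simulated run is then the actual run. Its far queries have residual greater than $2$ by Lemma 3.4. Its near queries have residual at least $1-M^{-q-99}$ by Lemma 3.5(ii).

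At the origin every level is quiet, so $r=h_N$ and $\|H(0)\|\le1+C\Lambda h_N\le1+M^{-q-90}$. These estimates imply (3.11). $\triangle$

## 4. Verification of the Major Assumptions and the Complexity Theorem

It remains to exhibit patterns with small $p$. The first has no distortion and serves for condition numbers close to $2$.

**Proposition 4.1 (a trigonometric pattern).** *If $m\ge24M^8$, there is a pattern with $P=\mathrm{id}$, $\Lambda=1$, and $p=16\exp\big(-m/(8M^8)\big)$.*

**Proof.** For $x\in\mathbb R^m$, define the phases $\vartheta_l:=\sqrt m\,x_l/M^2$ and put
$$A_1:=\frac{M^2}m\sum_{l=1}^m\sin\vartheta_l,\qquad A_2:=\frac{M^2}m\sum_{l=1}^m\cos2\vartheta_l,$$
$$\alpha:=\sqrt2A_1,\qquad V:=\nabla\alpha,\qquad\rho:=\tfrac13\sqrt{A_1^2+A_2^2}.$$
Then $\|\nabla A_1\|\le1$, $\|\nabla A_2\|\le2$, both Hessians have norm at most $4M^{-2}$, and $\|V\|^2=1+A_2/M^2$. This gives (A1) and (A2).

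First let the phases of $u$ be independent and uniform on $[0,M^6]$, so that $\|u\|\le M^8$. By symmetry assume $\lambda\le1/2$, and condition on $u'$. The phases of $x+(1-\lambda)u+\lambda u'$ are then independent and uniform on intervals of length at least $M^6/2$. At this random point, the expectations of $A_1$ and $A_2$ are at most $4M^{-4}$ in absolute value.

The inequality $\rho\ge M^{-2}/2$ forces $\max\{|A_1|,|A_2|\}\ge M^{-2}$. One of two averages of $m$ independent variables in $[-1,1]$ must then deviate from its mean by at least $M^{-4}/2$. By Hoeffding's inequality, this has probability at most
$$p_0:=4\exp\big(-m/(8M^8)\big)\le\tfrac12.$$

Now take for the key the vector $u$ conditioned on $\rho(u)<M^{-2}/2$. This event has probability at least $1/2$, by the case $x=0$, $\lambda=0$. Conditioning both keys multiplies probabilities by at most $4$, which proves (A3). $\triangle$

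The second pattern converts a large distortion into a very small probability.

**Proposition 4.2 (a lattice pattern).** *Let $\gamma:=\varepsilon^2/20$ and $M\ge16\cdot4^{1/\gamma}$. For every $m$ there is a pattern with $\Lambda=M^5$ and $p=M^{-\gamma m/2}$.*

**Proof.** Put $T:=M^2/\sqrt m$ and $d:=(1,\ldots,1)/\sqrt m$. Let $K$ be the set of points having at most $\gamma m$ coordinates outside $T\mathbb Z$. It is a locally finite union of affine subspaces. With $\lambda_0:=1+\varepsilon^2/3$, define
$$\rho:=\operatorname{dist}(\cdot\,;K),\qquad V:\equiv d,\qquad\alpha(x):=\max_{y\in K,\ |s|\le M^2/2}\big\{s-\lambda_0\|x-y-sd\|\big\}.$$
The last expression is McShane's extension formula, and $\alpha$ is $\lambda_0$-Lipschitz.

For $y,y'\in K$, at least $(1-2\gamma)m$ coordinates of $y'-y$ lie in $T\mathbb Z$. Hence $\|y'-y-sd\|\ge\sqrt{1-2\gamma}\,|s|$ whenever $|s|\le M^2/2$. Take $y'$ nearest to $x$. Since $\lambda_0\sqrt{1-2\gamma}\ge1+\varepsilon^2/5$, we get
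$$s-\lambda_0\|x-y-sd\|\le\lambda_0\rho(x)-\varepsilon^2|s|/5.$$
The choice $y=y'$, $s=0$ gives $\alpha(x)\ge-\lambda_0\rho(x)$. Thus $|\alpha|\le\lambda_0\rho$, and every maximizer satisfies $|s|\le10\lambda_0\rho(x)/\varepsilon^2$.

If $\rho(x)<M^{3/2}$, the constraint on $s$ is therefore inactive, and $\alpha(x+s'd)\ge\alpha(x)+s'$ for all small $s'$ of either sign. At points of differentiability this gives $\langle\nabla\alpha,d\rangle=1$, whence
$$\|\nabla\alpha-d\|^2\le\lambda_0^2-1\le\varepsilon^2.$$
This proves (A2).

Call a real number *good* if its distance from $T\mathbb Z$ is at most $(1-1/M)T/2$. Let $P$ act on each coordinate by the increasing function that fixes $T\mathbb Z$, has slope $M^{-5}$ on the intervals of good numbers, and is affine on the intervals between them. Its slopes lie in $[M^{-5},M]$, so (A1) holds. If at most $\gamma m$ coordinates of $x$ fail to be good, then
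$$\rho(P(x))\le\sqrt m\,M^{-5}T/2=M^{-3}/2.$$

Let $u$ be uniform on $[-T/4,T/4]^m$. All its coordinates are good, and $\|u\|\le M^2$. Assume again $\lambda\le1/2$ and condition on $u'$. The coordinates of $x+(1-\lambda)u+\lambda u'$ are independent and uniform on intervals of length between $T/4$ and $T/2$. Each fails to be good with probability at most $4/M$. The probability that more than $\gamma m$ of them fail is at most
$$2^m(4/M)^{\gamma m}\le M^{-\gamma m/2},$$
which proves (A3). $\triangle$

We can now establish the main result.

**Theorem 4.3 (global complexity of metrically regular equations).** *For every $\kappa_0>2$ there is $c>0$ such that, for all $\kappa\ge\kappa_0$ and $n\ge1/c$,*
$$\kappa^{cn}\le\mathcal C(n,\kappa)\le(1+4\kappa)^n.$$
*More precisely, let $q:=\lfloor\kappa^{cn}\rfloor$. There is a probability distribution on $\mathcal H(n,\kappa)$ under which every local method satisfies (3.11) with probability at least $1-\kappa^{-cn}$. Every mapping drawn from it is one-to-one around each of its zeros.*

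**Proof.** The upper bound is Proposition 2.3. For the lower bound put $m:=\lfloor(n-1)/40\rfloor$, and extend the mapping of Construction 3.1 by the identity in the remaining coordinates. This does not affect Theorems 3.3 and 3.6. The condition number is at most $(2+C\varepsilon)\Lambda^4\le3\Lambda^4$.

Let $\kappa_1$ be a sufficiently large absolute constant. For $\kappa\ge\kappa_1$, use Proposition 4.2 with $\varepsilon=\varepsilon_0$ and $M=(\kappa/3)^{1/20}$. The condition number is then at most $\kappa$, and $p=(\kappa/3)^{-\gamma m/40}$.

For $\kappa_0\le\kappa<\kappa_1$, choose $\varepsilon$ with $2+C\varepsilon\le\kappa_0$, put $M=e^{1/\varepsilon}$, and use Proposition 4.1. Then $p$ decays exponentially in $n$, at a rate depending only on $\kappa_0$.

In both cases $1000p\le\kappa^{-3cn}$, provided $c=c(\kappa_0)$ is small and $n\ge1/c$. After multiplication by a deterministic constant, the mappings belong to $\mathcal H(n,\kappa)$. Theorem 3.6 now gives the probability estimate. Since $\kappa^{-cn}<1/2$, averaging shows that each method has success probability below $1/2$ on some member of the class. Hence $\mathcal C(n,\kappa)>q$. $\triangle$

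Repeating Proposition 2.3 shows that the complexity of reducing the residual by a factor $\delta$ is also $\kappa^{\Theta(n)}$, throughout the range $2^{-\kappa^n}\le\delta\le1/2$.

Around each solution, the hard mappings are semismooth, one-to-one, and metrically regular. These are the hypotheses under which [10, Theorem 5.1] gives local superlinear convergence of the generalized Newton method. Theorem 4.3 shows that no globalization of that method reaches its superlinear phase efficiently on this class.

## 5. Application to Gradient Systems

Coderivative-based Newton methods are often applied to the stationarity equation $\nabla\varphi(x)=0$, where $\varphi$ is $C^{1,1}$ and its gradient is metrically regular [13]. The next theorem shows that the symmetry of such systems does not remove the exponential cost.

**Theorem 5.1 (complexity of metrically regular gradient systems).** *There is an absolute constant $c>0$ with the following property. For $n\ge1/c$, there is a probability distribution on functions $\varphi\colon\mathbb R^n\to\mathbb R$ with $\nabla\varphi\in\mathcal H(n,9)$ under which any method that queries at most $e^{cn}$ germs of $\varphi$ halves $\|\nabla\varphi\|$ with probability at most $e^{-cn}$.*

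**Proof.** Use the pattern of Proposition 4.1 with a small fixed $\varepsilon$ and $M=e^{1/\varepsilon}$. We first show that $a$ is locally $C^{1,1}$, with
$$\|\nabla a-v\|\le C\varepsilon,\qquad\operatorname{lip}\nabla a\le C\varepsilon/r.\tag{5.1}$$

In this pattern $\rho\le M^2$, $\|\nabla^2\alpha\|\le CM^{-2}$, and $\|\nabla^2\rho\|\le C/\rho$ where $\rho>0$. We also have
$$\|\nabla\zeta_i\|\le2/h_i,\qquad\|\nabla^2\zeta_i\|\le CM^{-40}/h_i^2,\qquad|\psi''(s)|\le3/s.$$
The chain rule and (3.1) give, almost everywhere,
$$\|\nabla^2a_i\|\le\frac C{M^2h_i},\qquad\|\nabla^2(r_i^2)\|\le C\Big(\psi'(\rho_i)^2+\frac{\psi(\rho_i)}{\rho_i}\Big)\le C\min\Big\{1,\frac{M^2r_i}{h_i}\Big\}.$$

Near a given point, equation (3.2) reads
$$r^2-\chi\Big(\frac r{Mh_j}-1\Big)r_j^2-\sum_{i<j}r_i^2=h_N^2.$$
The derivative of the left side in $r$ is at least $2r$. Its second derivatives in $(r,z)$ are bounded by $C$, in view of the preceding estimate, (3.6), and $r_j\le3Mh_j$. Implicit differentiation and (3.7) give $\|\nabla^2r\|\le C/r$, and hence $\|\nabla^2\theta_i\|\le C\varepsilon/r^2$. The product rule and (3.5) now yield the second estimate in (5.1). The first follows from (3.8), because here $\xi=z+b(z)$.

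Let $f(t,s):=-\varrho^2\cos3\vartheta$, where $(t,s)=(\varrho\cos\vartheta,\varrho\sin\vartheta)$. Away from the origin, its Hessian in the polar frame is
$$\begin{pmatrix}-2\cos3\vartheta&3\sin3\vartheta\\3\sin3\vartheta&7\cos3\vartheta\end{pmatrix}.$$
The singular values are $\frac12\big(\sqrt{36+45\cos^23\vartheta}\pm5|\cos3\vartheta|\big)$, and they lie in $[2,7]$. The mapping $\nabla f$ is positively homogeneous with $\|\nabla f\|\ge2\varrho$, so it is a covering of the punctured plane. Lifting segments, and passing to the limit for those that meet the origin, shows that $\operatorname{reg}\nabla f\le1/2$.

Now replace the winding (2.2) by the mapping $W=(w,s+\beta)$ with
$$w:=\partial_tf,\qquad\beta:=\partial_sf.$$
It is $8$-Lipschitz and satisfies (2.3). Indeed, $\operatorname{reg}W\le1$ by (2.1), $\|W\|\ge\varrho$, $w(t,0)=-2|t|$, and $\beta(t,0)=0$. Define
$$\varphi(z,t):=\tfrac12\|z\|^2+f\big(t,a(z)\big)-t,\qquad\text{so that}\qquad\nabla\varphi=\big(z+\beta(t,a)\nabla a,\ w(t,a)-1\big).$$

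This is the mapping (3.9), with the new $W$ and with $\nabla a$ in place of $v$. By (5.1), the estimates (3.8) survive this replacement. The proof of Theorem 3.3 therefore shows that $\nabla\varphi$ is semismooth, with condition number at most $8+C\varepsilon\le9$.

In Lemma 3.4 the replacement changes $\beta v$ by at most $C\varepsilon r$, which is within the errors allowed there. In Lemma 3.5 and Theorem 3.6 we answer queries with the germ of $\varphi$, which is determined by the germ of $a$ and so involves the same keys. Thus Theorem 3.6 holds for $\nabla\varphi$. Adding half the squared norm of the remaining coordinates and rescaling, we conclude as in Theorem 4.3. $\triangle$

## 6. Concluding Remarks

Metric regularity and semismoothness govern the local behavior of generalized Newton methods, but by themselves they leave the global cost at $\kappa^{\Theta(n)}$. Every efficient global theorem for nonsmooth equations must therefore rest on further information, such as a Kantorovich-type approximation condition, monotonicity, or an explicit description of $H$.

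The number $2$ is the natural limit of our construction. A semismooth metrically regular mapping has discrete fibers [7], so up to orientation it has bounded length distortion [16]. If $\kappa<2$, it is then a local homeomorphism by [12], which excludes the branching used here. Our argument makes no assertion about $\kappa\le2$ or about globally one-to-one mappings.

The lower bounds count evaluations, and they do not address equations given by short formulas. We have not optimized the constant $c$. Its best value for large $\kappa$ remains to be determined.
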